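\documentclass[]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathbf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

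\title[Edge universality for atomic operators]{Edge Universality at the Boundary of the Brown Measure of Atomic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p$ and $q$ be free Hermitian operators with finitely many atoms, at least two each and at least three for one of them. Let $X_n=P_n+iUQ_nU^*$, where $U$ is Haar unitary and $P_n,Q_n$ have the spectra of $p,q$, with multiplicities correct up to $o(\sqrt n)$. We find the limits of all local eigenvalue correlation functions of $X_n$ at every boundary point of the support of the Brown measure of $p+iq$, except the points $\alpha+i\beta$ for which the masses of $\alpha$ and $\beta$ add up to at least one. At all but finitely many points the scale is $n^{-1/2}$ and the limit is the Ginibre edge process. At the remaining points the scale is $n^{-1/4}$ and the limit is an explicit matrix integral with one shape parameter. Both statements follow from a theorem on nondegenerate edge points of $A_n+UB_nU^*$, where $A_n$ and $B_n$ converge strongly and need not be normal.
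\end{abstract}

\maketitle

\section{Introduction}
Let $(\mathcal A,\tau)$ be a tracial von Neumann algebra, with $\tau$ faithful. Brown \cite{Brown} attached to each $X\in\mathcal A$ the probability measure $\mu_X=\frac1{2\pi}\nabla^2\tau(\log|z-X|)$. It lives on the spectrum of $X$, and it is the natural candidate for the limiting eigenvalue distribution of random matrices that approximate $X$.

Operators with free real and imaginary parts are among the basic examples. Jarosz and Nowak \cite{JN} studied them with the Quaternionic Green's function, and \cite{BSS} treats them by operator-valued subordination. Their Brown measures have been analyzed when the imaginary part is semicircular \cite{HallHo} or free Poisson \cite{LNSZ}. Boundary equations for general free sums are derived at a physical level of rigor in \cite{BP}, and convergence of the eigenvalue distribution is known for polynomials in GUE matrices \cite{CKMYZ}. Our main example is the class considered by Zhou \cite{Zhou}:

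\begin{definition}
\label{def:atomic}
We call $X=p+iq$ \textbf{atomic} if $p,q$ are Hermitian, freely independent and have finite spectra, each has at least two atoms, and one has at least three. A point $\alpha+i\beta$ is a \textbf{heavy node} if $\mu_p(\{\alpha\})+\mu_q(\{\beta\})\ge1$.

A \textbf{matrix model} for $X$ is $X_n=P_n+iUQ_nU^*$, where $U$ is Haar distributed on $U(n)$ and $P_n,Q_n$ are deterministic Hermitian matrices. We require that the eigenvalues of $P_n$ be the atoms $\alpha$ of $p$, with multiplicities $n\mu_p(\{\alpha\})+o(\sqrt n)$, and likewise for $Q_n$.
\end{definition}

When both operators have two atoms, the Brown measure lies on a hyperbola. In the other cases, \cite{Zhou} gives a heuristic for the boundary of the Brown measure, shows that it generically leads to an algebraic curve, and compares this curve with simulated eigenvalues of $X_n$. We ask what the eigenvalues do at this boundary, on the scale of their spacing.

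For the complex Ginibre ensemble, the answer is a determinantal process with an error function kernel \cite{FH}. It is universal for matrices with independent entries \cite{TV,CES}, and at sharp edges of their deterministic deformations \cite{CCEJ}. Deformations can also have critical edge points \cite{EJ}. For normal deformations, Liu and Zhang \cite{LZ} found the statistics at these points in the Gaussian case, and Cipolloni, Erd\H{o}s and Ji \cite{CEJ} proved universality. All of these results use a summand with independent entries, which $X_n$ does not have.

In this paper, we find the limiting correlation functions of $X_n$ at every boundary point of $\supp\mu_X$ that is not a heavy node (Theorem \ref{thm:atomic}). There are two possibilities. At all but finitely many points, the limit is the Ginibre edge process on the scale $n^{-1/2}$. At the others, it is a critical law of Liu--Zhang type on the scale $n^{-1/4}$. The shape parameter of this law has modulus at most one in \cite{LZ}, whereas for atomic operators it can be arbitrarily large. We do not treat heavy nodes.

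The underlying result (Theorem \ref{thm:general}) concerns $A_n+UB_nU^*$ for any strongly convergent $A_n$ and $B_n$. It applies at the edge points of Definition \ref{def:edge}, provided that a constant $\lambda$ is positive and the center of the rescaling is suitably chosen.

The proof starts from a factorization of the resolvent of a free sum, used by Biane and Lehner \cite{BL}, which reduces the problem to the zeros of $\det(1-Ub(z)U^*a(z))$ with $a,b$ traceless. We then write correlation functions as integrals over eigenvectors, weighted by moments of characteristic polynomials. This strategy is used for other ensembles in \cite{FK1,MO,LZ,Fyo}. Two further points make it work here. An argument in the free product $C^*$-algebra locates all eigenvectors near the edge, so no global analysis of the eigenvector integral is needed. Also, a single quadratic form controls every possible degeneracy.

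Section \ref{sec:prelim} collects the results we cite and defines edge points. In Section \ref{sec:boundary}, we show that the boundary of the Brown measure of an atomic operator consists of edge points and heavy nodes. In Section \ref{sec:main}, we state the main theorems. In Section \ref{sec:vectors}, we locate the eigenvectors, and in Section \ref{sec:formula}, we derive an exact formula for the correlation functions. Its two factors are computed in Sections \ref{sec:det} and \ref{sec:gram}, and Section \ref{sec:proof} completes the proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and conventions}
We write $\tau_n=\frac1n\tr$, $\norm{x}_2^2=\tau(x^*x)$ and $\Delta(z)=\prod_{i<j}(z_j-z_i)$. Inner products are linear in the second variable. For matrices of fixed size, $|\cdot|$ is the Hilbert--Schmidt norm. Hermitian $k\times k$ matrices carry the measure $\prod_i dH_{ii}\prod_{i<j}d^2H_{ij}$, for which the GUE density is
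\begin{equation}
\gamma_k(H)=(2\pi)^{-k/2}\pi^{-k(k-1)/2}e^{-\tr H^2/2}\,.
\end{equation}
For a smooth map $\Gamma$, the measure $\delta(\Gamma)$ is the limit obtained from an approximate identity. Where $\Gamma$ is a submersion, it is the measure on $\{\Gamma=0\}$ given by the coarea formula.

Throughout, $A,B\in\mathcal A$ are $*$-free and $X=A+B$. The atomic case is $A=p$, $B=iq$.

\subsection{Freeness and Haar unitaries}
Matrices $A_n$ converge \textit{strongly} to $A$ if the normalized trace and the norm of every $*$-polynomial converge. Collins and Male \cite{CM} proved that if $A_n\to A$ and $B_n\to B$ strongly, then $(A_n,UB_nU^*)\to(A,B)$ strongly, almost surely. The norm of a polynomial is a Lipschitz function of $U$. Hence concentration of measure \cite[Theorem 5.17]{Meckes} gives, for each $*$-polynomial $\mathcal P$ and $\epsilon>0$, some $c>0$ such that for large $n$
\begin{equation}
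\label{eqn:strong}
\mathbb P\big(\norm{\mathcal P(A_n,UB_nU^*)}>\norm{\mathcal P(A,B)}+\epsilon\big)\le e^{-cn}\,.
\end{equation}

\begin{lemma}
\label{lem:projection}
In any unital representation of $C^*(A,B)$, after enlarging the Hilbert space, there is a projection $\sP$ such that
\begin{equation}
\sP\varphi\sP=\tau(\varphi)\sP\,,\qquad \sP^\perp\psi\sP^\perp=\tau(\psi)\sP^\perp\qquad(\varphi\in C^*(A),\ \psi\in C^*(B))\,.
\end{equation}
\end{lemma}
\begin{proof}
In $L^2(C^*(A,B),\tau)$, project onto the span of $1$ and the reduced words that begin with a centered element of $C^*(B)$. Any other representation extends, on a larger space, to the $C^*$-algebra generated by $A$, $B$ and this projection \cite[2.10.2]{Dixmier}.
\end{proof}

We also use the fermionic color-flavor transformation of Zirnbauer \cite{Zirnbauer} (see also \cite{FK2}). Comparing coefficients of the Grassmann variables puts it in the following form.

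\begin{theorem}
\label{thm:cf}
Let $U$ be Haar distributed on $U(m)$, and let $Z\in M_r(\C)$ have the probability law $d\nu_m\propto\det(1+ZZ^*)^{-m-2r}dZ$. Then corresponding minors of
\begin{equation}
\begin{pmatrix}0&1_r\otimes U\\1_r\otimes U^*&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}Z\otimes1_m&0\\0&-Z^*\otimes1_m\end{pmatrix}
\end{equation}
have equal expectations.
\end{theorem}

\subsection{Edge points}
In this subsection, we define the points at which we will compute local statistics.

\begin{definition}
\label{def:edge}
Let $M=\ell_1/\ell_2$ be a M\"obius map, with $\ell_1,\ell_2$ affine. We call $M$ a \textbf{balancing map} at $z$ if $\ell_2(A)$ and $\ell_1(z-B)$ are invertible and
\begin{equation}
a=M(A)\,,\qquad b=(1/M)(z-B)
\end{equation}
have trace zero. Its \textbf{level} is $\norm a_2^2\norm b_2^2$.

We call $z_0$ an \textbf{edge point} if it has a balancing map of level $1$, and $A$ and $z_0-B$ are not both normal with spectra on one common circle or line.
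\end{definition}

\begin{remark}
\label{rem:circle}
For atomic $X$ the last condition always holds: one spectrum lies on a horizontal line, the other on a vertical line, and one of them has three points. With two atoms each, the four points $\alpha,\alpha',z-i\beta,z-i\beta'$ are concyclic exactly when $z=x+iy$ satisfies $(x-\alpha)(x-\alpha')=(y-\beta)(y-\beta')$. This is the hyperbola in \cite{Zhou}.
\end{remark}

Multiplying out gives a form of the factorization in \cite{BL}:
\begin{equation}
\label{eqn:factor}
\ell_1(z-B)\,(1-ba)\,\ell_2(A)=(\det M)(z-X)\,.
\end{equation}
The spectral radius of $ba$ is at most $\norm a_2\norm b_2$ \cite{HL}. Indeed, $ba$ is block triangular with respect to $\sP$, and both diagonal blocks have this norm. Thus a point with a balancing map of level less than $1$ lies outside the spectrum of $X$.

Fix an edge point $z_0$, and scale $M$ so that $\norm a_2=\norm b_2=1$. Put
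\begin{equation}
\begin{gathered}
s_a=\tau(a^2),\quad s_b=\tau(b^2),\quad t_a=\tau(a^2a^*),\quad t_b=\tau(b^2b^*),\\
V=\tau(|a|^4)+\tau(|b|^4)-2\,.
\end{gathered}
\end{equation}
For $h\in\R$ and $c\in\C$, let
\begin{equation}
\label{eqn:R}
\begin{aligned}
R(h,c)&=\norm{h(aa^*-1)+ca+\bar ca^*}_2^2+\norm{h(bb^*-1)-\bar cb-cb^*}_2^2\\
&=Vh^2+4h\Re(t_ac-t_b\bar c)+4|c|^2+2\Re(s_ac^2+s_b\bar c^2)\,.
\end{aligned}
\end{equation}
The value does not change if $aa^*$ is replaced by $a^*a$, or $bb^*$ by $b^*b$.

\begin{lemma}
\label{lem:R}
The form $R$ is positive definite. Every balancing map at $z_0$ of level at most $1$ is a multiple of $M$.
\end{lemma}
\begin{proof}
Suppose $R(h,c)=0$ with $(h,c)\neq0$. If $h=0$, then $ca$ is skew-adjoint. Otherwise $a+\bar c/h$ is a multiple of a unitary. So $a$ is normal, with spectrum on the circle or line $h(|u|^2-1)+cu+\bar c\bar u=0$. Likewise $b$ is normal, and the reciprocals of its spectrum lie on the same curve. Applying $M^{-1}$ contradicts Definition \ref{def:edge}.

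Let $\tilde M=(\alpha M+\beta)/(\gamma M+\delta)$ be balancing of level at most $1$. Then
\begin{equation}
\label{eqn:unique}
\tilde a(\gamma a+\delta)=\alpha a+\beta\,,\qquad\tilde b(\alpha+\beta b)=\gamma+\delta b\,.
\end{equation}
Taking traces gives $\gamma\tau(\tilde aa)=\beta$ and $\beta\tau(\tilde bb)=\gamma$. Unless $\beta=\gamma=0$, we may rescale so that $\beta=\gamma=1$. The Cauchy--Schwarz inequality then forces $\tilde a=a^*$ and $\tilde b=b^*$. The Hermitian parts of \eqref{eqn:unique} now give $R(1,(\bar\delta-\alpha)/2)=0$, a contradiction.
\end{proof}

Taking $h=0$ shows that $|s_a+\bar s_b|<2$. As $|s_a|,|s_b|\le1$, it follows that $s_as_b\ne1$. Define $c_a,c_b,\kappa$ and $\sigma>0$ by
\begin{equation}
\label{eqn:sigma}
\begin{gathered}
c_b=s_ac_a+t_a\,,\qquad c_a=s_bc_b+t_b\,,\\
\kappa=|1-s_as_b|\,,\qquad\sigma^2=V+2\Re(c_at_a+c_bt_b)\,.
\end{gathered}
\end{equation}
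The last expression is positive. To see this, note that $aa^*-1+c_aa-c_ba^*$ is orthogonal to $a^*$, and similarly for $b$. Hence
\begin{equation}
\label{eqn:sigma2}
\sigma^2=\norm{aa^*-1+c_aa-c_ba^*}_2^2+\norm{bb^*-1+c_bb-c_ab^*}_2^2\,,
\end{equation}
and keeping only Hermitian parts gives $\sigma^2\ge R(1,(c_a-\bar c_b)/2)>0$. The same constants appear in the following Gaussian integral, where $u\in\C$:
\begin{equation}
\label{eqn:gauss}
\frac1\pi\int_\C e^{-|x|^2+\frac12s_ax^2+\frac12s_b\bar x^2+u(t_ax+t_b\bar x)}\,d^2x=\frac{e^{u^2(c_at_a+c_bt_b)/2}}{\sqrt{1-s_as_b}}\,.
\end{equation}

Next, we let $z$ vary. For maps of the form $(M+u)/(1+u'M)$, the two balancing equations have Jacobian $1-s_as_b$ in $(u,u')$. By the implicit function theorem, $M$ continues to a holomorphic family of balancing maps $M_z$, locally unique up to scalars. Let $a(z),b(z)$ be the corresponding operators, and put
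\begin{equation}
f(z)=\norm{a(z)}_2^2\,\norm{b(z)}_2^2\,,\qquad\lambda=\partial\bar\partial f(z_0)\,.
\end{equation}
We fix the scalar by requiring $\tau(a^*a(z))=1$. With primes denoting derivatives at $z_0$,
\begin{equation}
\label{eqn:gauge}
\tau(a^*a')=0\,,\qquad\tau(b^*b')=\partial f(z_0)\,,\qquad\lambda=\norm{a'}_2^2+\norm{b'}_2^2\,.
\end{equation}
We call $z_0$ \textbf{regular} if $\partial f(z_0)\ne0$, and \textbf{critical} otherwise.

\begin{lemma}
\label{lem:lambda}
We have $\lambda>0$ if $z_0$ is regular, or if one of $A,B$ is annihilated by no non-zero polynomial of degree at most two.
\end{lemma}
\begin{proof}
The first case follows from \eqref{eqn:gauge}. For the second, $\pi(t)=\partial_zM_z(t)/\partial_tM_z(t)$ is a polynomial of degree at most two. The equations $a'=b'=0$ say that $\pi(A)=0$ and $\pi(z_0-B)+1=0$, so $\pi$ is not constant and both operators are annihilated.
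\end{proof}

\section{Boundary of the Brown measure}
\label{sec:boundary}
In this section, $X=p+iq$ is atomic. We show that Definition \ref{def:edge} covers the boundary of its Brown measure away from heavy nodes.

\begin{proposition}
\label{prop:boundary}
Let $z_0\in\partial\supp\mu_X$ not be a heavy node. Then $z_0$ is an edge point with $\lambda>0$, and $\supp\mu_X=\{f\ge1\}$ near $z_0$. Only finitely many such $z_0$ are critical.
\end{proposition}

\subsection{Quaternionic subordination}
The reciprocal of the Cauchy transform of $p$ is
\begin{equation}
F_p(\zeta)=\zeta-\tau(p)+\sum_r\frac{\varrho_r}{x_r-\zeta}\,.
\end{equation}
The poles $x_r$ are real, and there is one fewer of them than there are atoms. The $\varrho_r$ are positive and add up to the variance of $p$. Put
\begin{equation}
\label{eqn:d}
d_p(\zeta)=\sum_r\frac{\varrho_r}{|x_r-\zeta|^2}=|F_p(\zeta)|^2\tau(|\zeta-p|^{-2})-1\,,
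\end{equation}
and define $F_q,d_q$ in the same way.

Identify the quaternion $\left(\begin{smallmatrix}u+iv&iw\\iw&u-iv\end{smallmatrix}\right)$ with $(u,v,w)\in\R^3$. Let $\mathcal H=\{w>0\}$, and let $z_\epsilon=(x,y,\epsilon)$ for $z=x+iy$. For the Quaternionic Green's functions $\mathcal G$ of $p$ and $iq$, functional calculus (as in \cite[Section 3]{Zhou}) shows that the maps $\omega\mapsto\mathcal G(\omega)^{-1}-\omega$ are
\begin{equation}
\begin{aligned}
h_1(u,v,w)&=\big(\Re F_p(\zeta)-u,\ d_p(\zeta)v,\ d_p(\zeta)w\big),&\zeta&=u+i\sqrt{v^2+w^2}\,,\\
h_2(u,v,w)&=\big(d_q(\zeta')u,\ \Re F_q(\zeta')-v,\ d_q(\zeta')w\big),&\zeta'&=v+i\sqrt{u^2+w^2}\,.
\end{aligned}
\end{equation}
They preserve $\mathcal H$. By the subordination theorem \cite[Theorem 2.2]{BMS}, for $\epsilon>0$ the system
\begin{equation}
\label{eqn:sub}
\omega_2=z_\epsilon+h_1(\omega_1)\,,\qquad\omega_1=z_\epsilon+h_2(\omega_2)
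\end{equation}
has exactly one solution in $\mathcal H^2$, and $\bF=\omega_1+\omega_2-z_\epsilon$ is the reciprocal of the Quaternionic Green's function of $X$ at $z_\epsilon$. Equivalently,
\begin{equation}
\label{eqn:grad}
\bF/|\bF|^2=\nabla_{x,y,\epsilon}\,\tfrac12\tau\log(|z-X|^2+\epsilon^2)\,.
\end{equation}
Below, $\zeta$ and $d_p$ are evaluated at $\omega_1$, and $\zeta'$ and $d_q$ at $\omega_2$. The third coordinates in \eqref{eqn:sub} give $d_pd_q<1$.

\begin{lemma}
\label{lem:interior}
If \eqref{eqn:sub} has a solution in $\mathcal H^2$ at $\epsilon=0$, then $z$ is an interior point of $\supp\mu_X$.
\end{lemma}
\begin{proof}
Now $d_pd_q=1$. With $m=1/(1+d_p)$, the system gives $\omega_1=(x,0,0)+m\bF$ and $\omega_2=(0,y,0)+(1-m)\bF$. Putting $g=1/F_p(\zeta)$ and $g'=1/F_q(\zeta')$, we obtain the equations of \cite{JN} and \cite[Section 6.1]{Zhou}:
\begin{equation}
\label{eqn:JN}
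\zeta=x+\frac mg\,,\qquad\zeta'=y+\frac{1-m}{g'}\,,\qquad|g|=|g'|\,.
\end{equation}
Moreover, $\bF/|\bF|^2=(\Re g,\Re g',g_3)$ has length $|g|$, and $g_3>0$.

Write $F_p'(\zeta)=1+d_p\upsilon$. Then $\upsilon$ is an average of the distinct unit numbers $|x_r-\zeta|^2/(x_r-\zeta)^2\ne1$. So $\upsilon\ne1$ and $|\upsilon|\le1$, with strict inequality if $p$ has at least three atoms. Let
\[
\nu=\frac{F_p'}{1-mF_p'}=-\frac1m+\frac1{m(1-m)(1-\upsilon)}\,,
\]
and define $\upsilon',\nu'$ from $q$ and $1-m$. Then
\[
K=\Re(\nu+\nu')=\frac1{m(1-m)}\Big(\Re\frac1{1-\upsilon}+\Re\frac1{1-\upsilon'}-1\Big)>0\,.
\]
With $N=\Re(\nu g)$ and $N'=\Re(\nu'g')$, linearizing \eqref{eqn:JN} gives
\[
dg=-\nu g(g\,dx+dm),\quad dg'=-\nu'g'(g'dy-dm),\quad K\,dm=N'dy-N\,dx\,.
\]
In particular, $dz=0$ forces $d\omega_1=d\omega_2=0$. So the solution of \eqref{eqn:sub} continues analytically to nearby $(z,\epsilon)$, and by uniqueness it satisfies \eqref{eqn:grad} for $\epsilon>0$. Letting $\epsilon\to0$, we see that near $z$ the measure $2\pi\mu_X$ has density
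\[
\partial_x\Re g+\partial_y\Re g'=Kg_3^2+\frac{(N-K\Re g)^2+(N'-K\Re g')^2}{K}>0\,.
\]
Here we used $g^2=2g\Re g-|g|^2$.
\end{proof}

\subsection{Solutions on the complex plane}
The maps $h_1,h_2$ extend continuously to the compact set $\mathcal H\cup\C\cup\{\infty\}$ and preserve $\C\cup\{\infty\}$. For example, $h_1(x_r)=\infty$ and $h_1(\infty)=-\tau(p)$. A solution of \eqref{eqn:sub} at $\epsilon=0$ that is not in $\mathcal H^2$ therefore has both components in $\C\cup\{\infty\}$. We call it \textit{planar}. There are three cases:
\begin{enumerate}
\item Both components are finite and $\bF\ne0$. Then $M(t)=\bF/(\omega_1-t)-1$ is balancing, with $b=\bF(\omega_2-iq)^{-1}-1$. By \eqref{eqn:d}, its level is $d_pd_q$.
\item One component is infinite, say $\omega_2$. Then $\omega_1=x_r=z-i\tau(q)$ for some $r$, and $M(t)=1/(t-x_r)$ is balancing. Along solutions tending to this one, $d_p/|\bF|^2\to\norm a_2^2$ and $d_q|\bF|^2\to\norm b_2^2$. So $d_pd_q$ extends continuously and again equals the level.
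\item $\bF=0$. Then $\omega_1=\alpha$ and $\omega_2=i\beta$ for atoms $\alpha,\beta$, and $z=\alpha+i\beta$. Here $d_p=\mu_p(\{\alpha\})^{-1}-1$ and $d_q=\mu_q(\{\beta\})^{-1}-1$, so $d_pd_q\le1$ only at a heavy node.
\end{enumerate}
In the first two cases, $M$ has its pole at $\omega_1$ and its zero at $z-\omega_2$.

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
Let $z$ be neither a heavy node nor an interior point of the support. Take a limit of solutions of \eqref{eqn:sub} as $\epsilon\to0$. By Lemma \ref{lem:interior} it is planar, so it gives a balancing map at $z$ of level at most $1$. At $z_0$ the level equals $1$, because $z_0$ is in the spectrum. Remark \ref{rem:circle} and Lemma \ref{lem:lambda} give the first claim.

Now let $z_0$ be any edge point that is not a heavy node. Nearby points with $f<1$ are outside the spectrum. Suppose that $z_j\to z_0$ and $z_j\notin\supp\mu_X$. The planar solutions at $z_j$ just constructed accumulate only at planar solutions at $z_0$ with $d_pd_q\le1$. By Lemma \ref{lem:R}, the poles and zeros of their balancing maps converge to those of $M$. So these maps are eventually multiples of $M_{z_j}$, and $f(z_j)\le1$. Thus the support contains $\{f>1\}$ near $z_0$. Since $\lambda>0$, the function $f$ has no local maximum there, and the support is $\{f\ge1\}$.

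It follows that, up to heavy nodes, the complement of the support is the set of points with a balancing map of level less than $1$. So the support and its set of critical boundary points are semialgebraic. At such a point, $\lambda>0$ lets us write $f-1=u^2+g(v)$ in real analytic coordinates. Here $g\not\equiv0$, since $f$ takes values below $1$. The critical boundary points are therefore isolated, and hence finite in number.
\end{proof}

\section{Local statistics at the boundary}
\label{sec:main}
In this section, we state the main theorems and set up their proof.

\subsection{The two limits}
The \textbf{Ginibre edge process} has correlation functions
\begin{equation}
\label{eqn:gin}
\rho_k^{\mathrm{Gin}}(\zeta)=\det\left[\frac1{2\pi}e^{\zeta_i\bar\zeta_j-(|\zeta_i|^2+|\zeta_j|^2)/2}\operatorname{erfc}\Big(-\frac{\zeta_i+\bar\zeta_j}{\sqrt2}\Big)\right]_{i,j=1}^k .
\end{equation}

For the second limit, let $\chi\in\C$ and $s\in\R$. Let $\hat T$ be upper triangular with diagonal $\zeta\in\C^k$, and let $d\hat T$ be Lebesgue measure on its other entries. For $S\in M_k(\C)$, put
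\begin{equation}
\label{eqn:critdata}
\begin{aligned}
\phi_{ij}&=s+\zeta_i\bar\zeta_j+\chi\zeta_i^2+\bar\chi\bar\zeta_j^2\,,&
\Phi&=s+\hat T^*\hat T+\chi\hat T^2+\bar\chi\hat T^{*2}\,,\\
\Psi&=\chi\diag(\zeta)\otimes1_k+1_k\otimes(\chi\hat T+\hat T^*)\,,&
D&=\det\begin{pmatrix}\Psi&-S\otimes1_k\\S^*\otimes1_k&\Psi^*\end{pmatrix}.
\end{aligned}
\end{equation}
The \textbf{critical correlation function} $\rho_k^{\chi,s}(\zeta)$ is
\begin{equation}
\label{eqn:limit}
\begin{gathered}
\frac{|\Delta(\zeta)|^2}{\pi^k}\int\gamma_k(\Phi)\,J(\hat T)\,d\hat T\,,\qquad\text{where}\\
J(\hat T)=\frac1{\pi^{k^2}}\int D\,\exp\Big(\sum_{i,j}\phi_{ij}|S_{ij}|^2-\tfrac12\tr(SS^*)^2\Big)dS\,.
\end{gathered}
\end{equation}
This integral was found, in a different arrangement and with $|\chi|\le1$, in \cite[Theorem 1.2]{LZ}.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X_n$. We say that $X_n$ has \textbf{local limit} $(\rho_k)$ \textbf{at} $z_n$ \textbf{on the scale} $r_n\in\C\setminus\{0\}$ if, for every $k\ge1$ and $\varphi\in C_c(\C^k)$,
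\begin{equation}
\label{eqn:local}
\E\sum_{i_1,\dots,i_k\text{ distinct}}\varphi\Big(\frac{\lambda_{i_1}-z_n}{r_n},\dots,\frac{\lambda_{i_k}-z_n}{r_n}\Big)\longrightarrow\int_{\C^k}\varphi\,\rho_k\,.
\end{equation}

\subsection{Main theorems}
Let $A_n\to A$ and $B_n\to B$ strongly, and let $z_0$ be an edge point. The balancing equations for $(A_n,B_n,\tau_n)$ converge locally uniformly to those for $(A,B,\tau)$. So for large $n$ they have a holomorphic solution near $M_z$ on a fixed disc around $z_0$. Its level $f_n$ converges to $f$ with all derivatives.

\begin{theorem}
\label{thm:general}
Let $A_n,B_n$ be deterministic matrices converging strongly to $A,B$, and let $X_n=A_n+UB_nU^*$. Let $z_0$ be an edge point with $\lambda>0$, let $\sigma$ be as in \eqref{eqn:sigma}, and let $z_n\to z_0$.
\begin{enumerate}
\item Suppose $z_0$ is regular and $f_n(z_n)=1+o(n^{-1/2})$. Then $X_n$ has local limit $(\rho_k^{\mathrm{Gin}})$ at $z_n$ on the scale
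\begin{equation}
r_n=\frac{\sigma}{\partial f(z_0)}\,n^{-1/2}\,.
\end{equation}
\item Suppose $z_0$ is critical, $\sqrt n(f_n(z_n)-1)\to\sigma s$ and $\partial f_n(z_n)=o(n^{-1/4})$. Then $X_n$ has local limit $(\rho_k^{\chi,s})$ at $z_n$ on the scale $r_n$, where
\begin{equation}
r_n=\Big(\frac\sigma\lambda\Big)^{1/2}n^{-1/4}\,,\qquad\chi=\frac{\partial^2f(z_0)}{2\lambda}\,.
\end{equation}
\end{enumerate}
\end{theorem}

In the regular case, points $z_n\to z_0$ with $f_n(z_n)=1$ always exist. For atomic operators no recentering is needed:

\begin{theorem}
\label{thm:atomic}
Let $X=p+iq$ be atomic, with matrix model $X_n$, as in Definition \ref{def:atomic}. Let $z_0$ be any boundary point of $\supp\mu_X$ that is not a heavy node. Then exactly one of the following holds, with $r_n$ and $\chi$ as in Theorem \ref{thm:general}:
\begin{enumerate}
\item $z_0$ is a regular edge point, and $X_n$ has local limit $(\rho_k^{\mathrm{Gin}})$ at $z_0$ on the scale $r_n$.
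\item $z_0$ is a critical edge point, and $X_n$ has local limit $(\rho_k^{\chi,0})$ at $z_0$ on the scale $r_n$.
\end{enumerate}
The second case occurs for at most finitely many $z_0$.
\end{theorem}

\begin{remark}
Let $\mu_p=\frac12(\delta_{-1}+\delta_1)$, and let $q$ be symmetric with three atoms and variance $1$. Then $\eta=\tau(q^4)-1$ can be any positive number, and $M(t)=1/t$ is balancing at $0$ with level $1$. In \eqref{eqn:sub} we find $\omega_1=z/2+O(z^3)$. With $x_r,\varrho_r$ taken from $F_q$,
\[
f(z)=\sum_r\frac{\varrho_r}{|1-z\omega_1+ix_r\omega_1|^2}=1+\frac\eta4|z|^2+\Big(1-\frac\eta2\Big)\Re z^2+O(|z|^3)\,.
\]
So $0$ is critical with $\chi=2/\eta-1$. It is a boundary point of the support when $|\chi|>1/2$. For three atoms of equal mass, $\chi=3$.
\end{remark}

\subsection{Outline and conventions}
The proof of Theorem \ref{thm:general} has four parts:
\begin{enumerate}
\item Show that eigenvectors near the edge behave like Gaussian vectors on finitely many quadratic forms (Proposition \ref{prop:good}).
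\item Count the eigenvalues with such eigenvectors exactly (Proposition \ref{prop:formula}).
\item Compute the determinant factor in this count (Proposition \ref{prop:det}).
\item Compute the remaining Gaussian expectation (Proposition \ref{prop:gram}).
\end{enumerate}

We treat both cases together. In the regular case, replace \eqref{eqn:critdata} by
\begin{equation}
\label{eqn:regdata}
\phi_{ij}=\zeta_i+\bar\zeta_j\,,\qquad\Phi=\hat T+\hat T^*\,,\qquad D=1\,.
\end{equation}
By translating $B_n$ and $B$, assume $z_n=z_0=0$. We fix $k$, let $\zeta$ range over a fixed compact set, and from now on write $z_j=r_n\zeta_j$.

Except in Lemma \ref{lem:free}, the symbols $a(z)=\sum a_jz^j$ and $b(z)=\sum b_jz^j$ now denote the $n\times n$ matrices obtained by balancing $(A_n,B_n)$. They are uniformly bounded on a fixed disc, and $a,b$ are the limits of $a_0,b_0$. We normalize by $\tau_n(a_0^*a(z))=1$. All $a_j,b_j$ are traceless, and
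\begin{equation}
\label{eqn:coeff}
\begin{gathered}
\tau_n(a_0^*a_j)=0\quad(j\ge1),\qquad\tau_n(b_0^*b_j)=\partial^jf_n(0)/j!\quad(j\ge0),\\
\tau_n(a_1^*a_1+b_1^*b_1)\to\lambda\,.
\end{gathered}
\end{equation}
By \eqref{eqn:factor}, the eigenvalues of $X_n$ near $0$ are the zeros of
\begin{equation}
F(z)=\det\big(1-Ub(z)U^*a(z)\big)\,.
\end{equation}

\section{Eigenvectors near an edge point}
\label{sec:vectors}
In this section, we first study exact eigenvectors in representations of $C^*(A,B)$. Then we transfer the result to matrices.

\begin{lemma}
\label{lem:free}
The following hold in every unital representation of $C^*(A,B)$.
\begin{enumerate}
\item If $w=av$ and $v=bw$, then $\langle v,\varphi v\rangle=\tau(\varphi)\norm v^2$ for $\varphi\in C^*(A)$, and $\langle w,\psi w\rangle=\tau(\psi)\norm w^2$ for $\psi\in C^*(B)$.
\item $\ker X^2=\ker X$.
\end{enumerate}
\end{lemma}
\begin{proof}
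Let $\sP$ be as in Lemma \ref{lem:projection}. Suppose that $w_0=av_0$, $v_0=bw_0$, $\sP v_0=v_0$ and $\sP w_0=0$, and that
\begin{equation}
\label{eqn:chain}
w=av+a'v_0\,,\qquad v=bw+b'w_0\,.
\end{equation}
We claim that $\sP^\perp v=0$, $\sP w=0$ and $v_0=0$.

Put $v_1=\sP v$, $v_2=\sP^\perp v$, $w_1=\sP^\perp w$ and $w_2=\sP w$. Since $a,a',b,b'$ are traceless, $w_2=\sP av_2$ and $v_2=\sP^\perp bw_2$. Both $\sP a$ and $\sP^\perp b$ are partial isometries. Hence $\norm{v_2}=\norm{w_2}$, $v_2=a^*w_2$ and $w_2=b^*v_2$, so that
\begin{equation}
\label{eqn:chain2}
\begin{aligned}
w_1&=av_1+(aa^*-1)w_2+a'v_0\,,\\
v_1&=bw_1+(bb^*-1)v_2+b'w_0\,.
\end{aligned}
\end{equation}
The vectors $v_1,w_2,v_0$ lie in the range of $\sP$, and $w_1,v_2,w_0$ lie in its kernel. So Lemma \ref{lem:projection} computes all the inner products below.

First, $\langle v_2,w_0\rangle=s_a\langle w_2,v_0\rangle$ and $\langle w_2,v_0\rangle=s_b\langle v_2,w_0\rangle$, so both vanish. Pair the two lines of \eqref{eqn:chain2} with $w_0=av_0$ and $v_0=bw_0$ respectively, and add. By \eqref{eqn:gauge}, this gives $\partial f(0)\norm{w_0}^2=0$. Pairing them with $v_2$ and $w_2$ instead gives the linear system in \eqref{eqn:sigma}, so
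\[
\langle w_2,v_1\rangle=c_a\norm{v_2}^2\,,\qquad\langle v_2,w_1\rangle=c_b\norm{v_2}^2\,.
\]
Finally, add the squared norms of the two lines. The terms $\norm{v_1}^2+\norm{w_1}^2$ cancel, leaving
\[
0=\sigma^2\norm{v_2}^2+\lambda\norm{v_0}^2\,.
\]
This proves the claim.

Taking $v_0=w_0=0$ gives (1), and shows that the conditions on $\sP v_0$ and $\sP w_0$ are automatic. For (2), let $X\xi_1=\xi_0$ and $X\xi_0=0$. Then $(z-X)(\xi_0+z\xi_1)=O(z^2)$. Put $v(z)=\ell_{2,z}(A)(\xi_0+z\xi_1)$ and $w(z)=a(z)v(z)$. By \eqref{eqn:factor}, $v(z)-b(z)w(z)=O(z^2)$. So the first two Taylor coefficients solve \eqref{eqn:chain}. Hence $v(0)=0$ and $\xi_0=0$.
\end{proof}

For a matrix power series $H(z)=\sum H_jz^j$, a matrix $v\in\C^{n\times k}$, and $T\in M_k(\C)$ of small spectral radius, write $H[v,T]=\sum H_jvT^j$. Then $(HH')[v,T]=H[H'[v,T],T]$. Given $(v,w,T)$, define
\begin{equation}
\begin{gathered}
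\sV=\big(v,\ a[v,T]\big),\qquad\sW=\big(b[w,T],\ w\big),\qquad G_v=\sV^*\sV,\qquad G_w=\sW^*\sW,\\
\Gamma_T(v,w)=\big(v^*v-1,\ G_v-G_w\big)\,.
\end{gathered}
\end{equation}
If $X_n\xi=\xi T$, then \eqref{eqn:factor} shows that $v=\ell_{2,z}(A_n)[\xi,T]$ and $w=U^*a[v,T]$ satisfy
\begin{equation}
\label{eqn:frame}
U\sW=\sV\,.
\end{equation}
A change of basis acts by $(v,w,T)\mapsto(vg,wg,g^{-1}Tg)$. If $v$ has rank $k$, we can therefore \textit{normalize} the triple so that $v^*v=1$.

Let $\EG$ denote expectation when $v,w$ have independent complex Gaussian entries of variance $1/n$. Let $Y$ be the real vector that lists the entries of $\sqrt n(\mathcal Q-\EG\mathcal Q)$, where $\mathcal Q$ runs through
\[
G_v\,,\qquad G_w\,,\qquad v^*\varphi v\,,\qquad w^*\psi w\,.
\]
Here $\varphi$ is any word of length at most four in $a_0,a_1,a_2$ and their adjoints, and $\psi$ is such a word in $b_0,b_1,b_2$. Fix a small $\delta>0$, to be chosen in Sections \ref{sec:formula} and \ref{sec:gram}.

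\begin{definition}
A triple $(v,w,T)$ is \textbf{good} if $|T|<\delta$ and $|Y|<\delta\sqrt n$. A $k$-dimensional invariant subspace of $X_n$ is \textbf{good} if its $v$ has rank $k$ and its normalized triple is good.
\end{definition}

\begin{proposition}
\label{prop:good}
For every $k$ and $\delta$ there is $c>0$ such that the following holds for large $n$, with probability at least $1-e^{-cn}$. Every $k$-dimensional invariant subspace of $X_n$ with eigenvalues in $\{|z|\le n^{-1/5}\}$ is good.
\end{proposition}
\begin{proof}
Enumerate the $*$-polynomials with coefficients in $\mathbb Q(i)$. Let $\Omega_{n,m}$ be the event that, for the first $m$ of them, the norm at $(A_n,UB_nU^*)$ exceeds the norm at $(A,B)$ by at most $1/m$. By \eqref{eqn:strong}, it suffices to find $m$ such that the conclusion holds on $\Omega_{n,m}$ for all $n\ge m$.

If there is none, choose a counterexample for each $m$, written as $X_n\xi=\xi T$ with $\xi^*\xi=1$. These matrices define a representation of $C^*(A,B)$ on an ultraproduct of the spaces $\C^n$. The limit of $T$ is nilpotent, so it is zero by Lemma \ref{lem:free}(2). Thus $v=\ell_{2,0}(A_n)\xi+o(1)$ has singular values bounded above and below, and $T\to0$ also after normalization. Apply Lemma \ref{lem:free}(1) to the linear combinations of the columns of $(v,Uw)$. We get $v^*\varphi v-\tau_n(\varphi)\to0$, then $w^*w\to1$, and then $w^*\psi w-\tau_n(\psi)\to0$. So $Y/\sqrt n\to0$ along the ultrafilter, a contradiction.
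\end{proof}

\section{A formula for the correlation functions}
\label{sec:formula}
In this section, we count the $k$-tuples of eigenvalues whose eigenvectors span a good subspace.

Let $\Sigma_{n,T}$ be the covariance matrix of $Y$ under $\EG$, and let $\Sigma=\lim_n\Sigma_{n,0}$. Then $\Sigma_{n,T}=\Sigma+O(|T|)+o(1)$. The centered Gaussian vector with covariance $\Sigma$ is obtained by replacing $v^*\varphi v$ and $w^*\psi w$ with $\xi(\varphi)$ and $\eta(\psi)$. Here $\xi,\eta$ are independent $M_k(\C)$-valued Gaussian processes, linear and $*$-preserving, such that $\tr(\Lambda\xi(\varphi))$ has variance $\tr(\Lambda^2)\tau(\varphi^2)$ for Hermitian $\Lambda,\varphi$, and likewise for $\eta$. The components belonging to $G_v$ and $G_w$ are
\begin{equation}
\label{eqn:yv}
y_v=\begin{pmatrix}\xi(1)&\xi(a)\\\xi(a^*)&\xi(a^*a)\end{pmatrix},\qquad y_w=\begin{pmatrix}\eta(b^*b)&\eta(b^*)\\\eta(b)&\eta(1)\end{pmatrix}.
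\end{equation}
Let $L$ be the linear map $y\mapsto((y_v)_{11},y_v-y_w)$, so that $LY=\sqrt n(\Gamma_T-\EG\Gamma_T)$.

\begin{lemma}
\label{lem:submersion}
The matrix $L\Sigma L^t$ is positive definite. For small $\delta$ and large $n$, the map $\Gamma_T$ is a submersion at good triples. So is $(U,v,w)\mapsto(v^*v-1,\sV-U\sW)$ at its good zeros.
\end{lemma}
\begin{proof}
Suppose $\tr(\Lambda_0\xi(1))+\tr(\Lambda(y_v-y_w))$ has variance zero, with $\Lambda_0,\Lambda$ Hermitian. Then
\[
\begin{aligned}
\Lambda_0+\Lambda_{11}+\Lambda_{21}\otimes a+\Lambda_{12}\otimes a^*+\Lambda_{22}\otimes a^*a&=0\,,\\
\Lambda_{11}\otimes b^*b+\Lambda_{21}\otimes b^*+\Lambda_{12}\otimes b+\Lambda_{22}&=0\,.
\end{aligned}
\]
Applying $\tau$ gives $\Lambda_{11}=-\Lambda_{22}$ and $\Lambda_0=0$. Then $R(\langle e,\Lambda_{22}e\rangle,\langle e,\Lambda_{21}e\rangle)=0$ for all $e\in\C^k$. So $\Lambda=0$ by Lemma \ref{lem:R}.

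A real component of $\Gamma_T$ is, up to a constant, a Hermitian form $x^*Hx$ in $x=(v,w)$. Its squared gradient is $4x^*H^2x$. At $T=0$, this involves only words of length at most four, and its mean is $4n$ times the variance of the form. So at good triples the Gram matrix of the gradients is $4L\Sigma L^t+O(\delta)+o(1)$.

For the last claim, $\sV$ has full rank. Varying $U$ produces every variation $\dot\sV$ with $\sV^*\dot\sV+\dot\sV^*\sV=0$. Modulo these, the derivative of $\sV-U\sW$ is that of $G_v-G_w$.
\end{proof}

\begin{lemma}
\label{lem:simple}
With probability at least $1-e^{-cn}$, all eigenvalues in $\{|z|\le n^{-1/5}\}$ are simple.
\end{lemma}
\begin{proof}
On the event of Proposition \ref{prop:good} for $k=2$, a multiple eigenvalue gives a good normalized solution of \eqref{eqn:frame} in which $T$ is upper triangular with equal diagonal entries. Such $T$ have four real parameters. By Lemma \ref{lem:submersion}, the solutions $(U,v,w,T)$ form a manifold of the same dimension as $U(n)$. Multiplying $(v,w)$ by a phase does not change $U$. So the projection to $U(n)$ is nowhere a submersion, and its image is null by Sard's theorem.
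\end{proof}

Let $W_n$ be the Wishart density of $\mathsf G^*\mathsf G$, where $\mathsf G\in\C^{n\times2k}$ has independent complex Gaussian entries of variance $1/n$. Let $T$ be upper triangular with distinct diagonal entries $z_j$, and let $\Gamma_T(v,w)=0$. If $U\sW=\sV$, then $F$ vanishes at each $z_j$. Define the \textbf{determinant factor}
\begin{equation}
\Xi(v,w,T)=\E\Big[\prod_{j=1}^k|\tilde F(z_j)|^2\ \Big|\ U\sW=\sV\Big]\,,\qquad\tilde F(u)=\frac{F(u)}{\det(u-T)}\,.
\end{equation}

\begin{proposition}
\label{prop:formula}
The ordered $k$-tuples of distinct simple eigenvalues that span a good subspace have intensity
\begin{equation}
\label{eqn:formula}
\mathcal R_k(z)=\frac{|\Delta(z)|^2}{\pi^k}\int\EG\left[\mathbf 1_{\mathrm{good}}\,\frac{\delta(\Gamma_T)}{W_n(G_v)}\,\Xi\right]dT\,,
\end{equation}
where $T$ runs over the upper triangular matrices with diagonal $z$.
\end{proposition}
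\begin{proof}
First take $T=\diag(z)$. On the open set where $v$ has rank $k$ and the normalized triple is good, consider the measure
\begin{equation}
\label{eqn:KR}
\delta(\sV-U\sW)\prod_{j=1}^k\frac{|F'(z_j)|^2\,\delta(\norm{v_j}^2-1)}{\pi}\ dU\,dz\,dv\,dw\,.
\end{equation}
It is well defined by Lemma \ref{lem:submersion}. We integrate it in two orders.

Fix $U$. The equations for the columns $(v_j,w_j)$ form a square linear system whose determinant has modulus $|F(z_j)|$. Near a simple zero, holomorphic row and column operations with unimodular determinants reduce it to $\diag(1,\dots,1,F)$. Since $\delta(Ft)=|t|^{-2}\delta(F)$ and $\int_\C|t|^{-2}\delta(c|t|^2-1)\,d^2t=\pi$, each tuple is counted once.

Now fix $z$ and integrate over $U$ first. The map $\sV\mapsto\sV^*\sV$ sends Lebesgue measure to $c_{n,2k}(\det G)^{n-2k}dG$, for a constant $c_{n,2k}$. By unitary invariance, $\delta(\sV-U\sW)\,dU$ is the conditional law of $U$ multiplied by
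\[
\frac{\delta(G_v-G_w)}{c_{n,2k}(\det G_v)^{n-2k}}\,.
\]

Write $v^*v=C=g^*g$ with $g=Nd$, where $N$ is unipotent upper triangular and $d$ is positive diagonal. Pass to the normalized triple $(vg^{-1},wg^{-1},T)$, where $T=N\diag(z)N^{-1}$. The measure $dv\,dw$ becomes $(\det C)^{2n-k}dC\,\delta(v^*v-1)\,dv\,dw$. The last display is multiplied by $(\det C)^{-4k}(\det C)^{-2(n-2k)}$. This leaves
\[
\frac{dC}{(\det C)^k}=dN\prod_j\frac{d(d_j^2)}{d_j^2}\,.
\]
The factors $\delta(C_{jj}-1)$ integrate to one against $d(d_j^2)/d_j^2$. Also $dT=|\Delta(z)|^2dN$, and $\prod|F'(z_j)|^2=|\Delta(z)|^4\prod|\tilde F(z_j)|^2$.

Finally, $\tr(v^*v+w^*w)=\tr G_v$ when $G_v=G_w$. So the Gaussian density of $(v,w)$ multiplied by $c_{n,2k}(\det G_v)^{n-2k}$ is $W_n(G_v)$. This gives \eqref{eqn:formula}.
\end{proof}

\section{Computing the determinant factor}
\label{sec:det}
In this section, $(v,w,T)$ is good, $\Gamma_T(v,w)=0$, and $T=r_n\hat T$ is upper triangular with diagonal $z$. We prove the following:

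\begin{proposition}
\label{prop:det}
We have
\begin{equation}
\Xi=\Big(\frac{\sigma\kappa}{\sqrt n\,|r_n|^2}\Big)^{k^2}J_n\,,\qquad|J_n|\le C(1+|\hat T|+|Y|)^{2k^2}\,,
\end{equation}
and $J_n\to J(\hat T)$ uniformly for bounded $\hat T$ and $Y$.
\end{proposition}

\subsection{Reduction to an integral of fixed dimension}
On $\C^n\oplus\C^n$, let $K(u)=a(u)\oplus b(u)=\sum K_ju^j$ and $\sU=\left(\begin{smallmatrix}0&U\\U^*&0\end{smallmatrix}\right)$. Then $F(u)=\det(1-K(u)\sU)$ and $\overline{F(u)}=\det(1-K(u)^*\sU)$. Let $\Pi$ project onto the span of the columns of
\[
e_1=\binom v0,\qquad e_2=\binom{a[v,T]}0,\qquad e_3=\binom0w,\qquad e_4=\binom0{b[w,T]}\,.
\]
The condition $U\sW=\sV$ says that $\sU$ exchanges $e_1$ with $e_4$ and $e_2$ with $e_3$. So $\sU_0=\sU\Pi$ is deterministic, while $\sU\Pi^\perp$ is built from a Haar unitary of size $n-2k$. For $e=e_1+e_3$ we have $K[e,T]=\sU_0e$. Hence
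\begin{equation}
\label{eqn:deflate}
(K(u)-\sU_0)e=\dot e(u)(u-T)\,,\qquad\dot e(u)=K_1e+K_2e(u+T)+\cdots\,.
\end{equation}

Take $2k$ copies of $\C^n\oplus\C^n$, and put
\[
\bK=\diag\big(K(u_1),\dots,K(u_k),K(u_{k+1})^*,\dots,K(u_{2k})^*\big)\,.
\]
For $Z\in M_{2k}(\C)$, let $\sZ$ act as $Z\otimes1_n$ on the first summands and as $-Z^*\otimes1_n$ on the second. By the Cauchy--Binet formula and Theorem \ref{thm:cf}, we may replace $-\sU\Pi^\perp$ by $\sZ\Pi^\perp$ in the expectation of $\det(1-\bK\sU)$. We then multiply on the right by $\Pi^\perp-\sU_0$, which has determinant one on the $2k$ copies. The result is
\begin{equation}
\label{eqn:dual}
\begin{gathered}
\E\Big[\prod_{j\le k}F(u_j)\overline{F(u_{k+j})}\ \Big|\ U\sW=\sV\Big]=\int\det\mathcal N\,d\nu_{n-2k}(Z)\,,\\
\mathcal N=(1+\bK\sZ)\Pi^\perp+(\bK-\sU_0)\Pi\,.
\end{gathered}
\end{equation}
By Laplace's method, the density of $\nu_{n-2k}$ is $(1+o(1))(n/\pi)^{4k^2}\det(1+ZZ^*)^{-n-2k}$.

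\begin{lemma}
\label{lem:tail}
For each $\delta'>0$ there is $c>0$ such that $|\det\mathcal N|\le e^{-cn}\det(1+ZZ^*)^{n-2k}$ whenever $|Z|\ge\delta'$, all $|u_j|\le n^{-1/5}$, and $n$ is large.
\end{lemma}
\begin{proof}
Let $N=\mathcal N\big((1+\sZ^*\sZ)^{-1/2}\Pi^\perp+\Pi\big)$. We must show $|\det N|\le e^{-cn}$. The matrices $N$ and $N_0=(1+\bK\sZ)(1+\sZ^*\sZ)^{-1/2}$ are uniformly bounded, and their difference has bounded rank. On bounded intervals, $\log x\le x-1-c(x-1)^2$. Hence
\[
\log|\det N|^2\le\tr(N_0N_0^*-1)-c\tr(N_0N_0^*-1)^2+O(1)\,.
\]
Let $h,h',c'$ be the $j$th diagonal entries of $Z^*Z(1+Z^*Z)^{-1}$, $ZZ^*(1+ZZ^*)^{-1}$ and $Z(1+Z^*Z)^{-1}$. For $j\le k$, the two diagonal $n\times n$ blocks of $N_0N_0^*-1$ in copy $j$ are, up to $o(1)$ in norm,
\[
h'a_0a_0^*-h+c'a_0+\bar c'a_0^*\,,\qquad hb_0b_0^*-h'-\bar c'b_0-c'b_0^*\,.
\]
For $j>k$, exchange $a_0,b_0$ with their adjoints. The normalized traces of the two blocks add up to $o(1)$. The sum of their squared $2$-norms converges to a quadratic form in $(h,h',c')$. This form is positive definite: if it vanishes, then taking traces gives $h=h'$, and Lemma \ref{lem:R} applies. When $|Z|\ge\delta'$, the entry $h$ is bounded below for some $j$.
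\end{proof}

\subsection{The finite rank correction}
For small $Z$, the Schur complement of the $\Pi^\perp$ block gives
\begin{equation}
\label{eqn:schur}
\begin{gathered}
\det\mathcal N=(1+O(|Z|))\det(1+\bK\sZ)\det\mathcal M\,,\\
\mathcal M=\Pi(\bK-\sU_0)\Pi-\Pi\bK\Pi^\perp\big(\sZ+O(|Z|^2)\big)\Pi^\perp\bK\Pi\,.
\end{gathered}
\end{equation}
In this subsection only, compute $s_a,t_a,c_a,s_b,t_b,c_b$ from $(a_0,b_0,\tau_n)$. They converge to the constants of Section \ref{sec:prelim}. Let
\[
\ell=\bar c_ae_1+e_2+\bar c_be_3+e_4\,,\qquad\varepsilon=|Z|+|T|+n^{-1/2}|Y|+n^{-1/4}\,.
\]
Write the sesquilinear form of $\mathcal M$ as a matrix in the following bases. In the first $k$ copies, use $(e,e_2,e_3,e_4)$ for the columns and $(\ell,e_1,e_3,e_4)$ for the rows. In the last $k$ copies, exchange the two bases. This multiplies the determinant by $(\det G_v)^{4k}=1+O(\varepsilon)$.

By \eqref{eqn:deflate}, the column block $e$ in copy $j\le k$ has the right factor $u_j-T$. The row block $e$ in copy $j>k$ has the left factor $(u_j-T)^*$. Where these blocks meet, both factors are present, since the first term of $\mathcal M$ does not connect different copies. Remove these factors, set $u_j=u_{k+j}=z_j$, and call the result $\tilde{\mathcal M}$.

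We use the coordinates
\begin{equation}
\label{eqn:Z}
Z=\frac1{\sigma^{1/2}n^{1/4}}\begin{pmatrix}0&S\\-S^*&0\end{pmatrix}+\frac1{\sqrt n}\begin{pmatrix}E_1&E_3\\E_3^*&E_2\end{pmatrix},\qquad S,E_1,E_2,E_3\in M_k(\C)\,.
\end{equation}

\begin{lemma}
\label{lem:correction}
Write $\det\tilde{\mathcal M}=\big(\sigma^2\kappa^2/(n|r_n|^2)\big)^{k^2}D_n$. Then $D_n\to D$ uniformly for bounded $S,E,\hat T,Y$. For small $Z$, we have $|D_n|\le C(1+|S|+|E|+|\hat T|+|Y|)^{2k^2}$.
\end{lemma}
\begin{proof}
Up to $O(\varepsilon)$, the matrix $\big(e_i^*(K(z_j)-\sU_0)e_{i'}\big)_{i,i'}$ is
\[
\begin{pmatrix}0&s_a&0&-1\\1&t_a&-1&0\\0&-1&0&s_b\\-1&0&1&t_b\end{pmatrix}\otimes1_k\,.
\]
By \eqref{eqn:sigma}, the row $(c_a,1,c_b,1)$ annihilates it. So the row blocks $\ell$ and the column blocks $\ell$ of $\tilde{\mathcal M}$ are $O(\varepsilon)$. The minor with rows $1,3,4$ and columns $2,3,4$ is $1-s_as_b$. Hence, if we delete all rows and columns labeled $e$ or $\ell$ from $\tilde{\mathcal M}$, the remaining determinant tends to $\kappa^{2k^2}$ as $\varepsilon\to0$ and $n\to\infty$.

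By \eqref{eqn:coeff} and \eqref{eqn:deflate}, for bounded $\hat T$ and $Y$,
\begin{equation}
\label{eqn:elle}
\ell^*\dot e(z_j)=\partial f_n(0)+\lambda T^*+\tfrac12\partial^2f(0)(z_j+T)+o(n^{-1/4})\,.
\end{equation}
In the regular case, $\tilde{\mathcal M}$ is bounded. In the limit the copies decouple and each is block triangular. So $\det\tilde{\mathcal M}\to(\kappa|\partial f(0)|)^{2k^2}$, which is the claim.

In the critical case, \eqref{eqn:coeff} also gives $\Pi\dot e(z_j)=O(\varepsilon)$. So all $2k^2$ rows and all $2k^2$ columns labeled $e$ or $\ell$ are $O(\varepsilon)$. This proves the bound, as $\sigma^2/(n|r_n|^2)=\sigma\lambda/\sqrt n$. It also shows that, for bounded parameters,
\[
\det\tilde{\mathcal M}=\kappa^{2k^2}\det\mathcal M_0+o(n^{-k^2/2})\,,
\]
where $\mathcal M_0$ is the submatrix formed by these rows and columns.

Its diagonal blocks are given by \eqref{eqn:elle} and its adjoint. For the other two blocks, we have $\dot e^*\Pi^\perp\dot e\to\lambda$, and
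\[
\Pi^\perp K_0^*\ell=\binom{(a_0^*a_0-1+\bar c_aa_0^*-\bar c_ba_0)v}{(b_0^*b_0-1+\bar c_bb_0^*-\bar c_ab_0)w}+o(1)\,.
\]
The computation behind \eqref{eqn:sigma2} then gives $\ell^*K_0\Pi^\perp K_0^*\ell\to\sigma^2$. Therefore
\[
n^{1/4}\mathcal M_0\to\begin{pmatrix}\sqrt{\sigma\lambda}\,\Psi&-\sigma^{3/2}S\otimes1_k\\\lambda\sigma^{-1/2}S^*\otimes1_k&\sqrt{\sigma\lambda}\,\Psi^*\end{pmatrix},
\]
whose determinant is $(\sigma\lambda)^{k^2}D$.
\end{proof}

\subsection{Laplace's method}
Set $u_j=u_{k+j}=z_j$ and $\mathcal S_n=\log\det(1+\bK\sZ)-n\log\det(1+ZZ^*)$. For Hermitian $H$, let
\[
\mathsf p(E,H)=-|E|^2-\tfrac12s_a\tr E^2-\tfrac12s_b\tr E^{*2}-t_a\tr(EH)+t_b\tr(E^*H)\,.
\]

\begin{lemma}
\label{lem:action}
In the coordinates \eqref{eqn:Z}, $\mathcal S_n$ converges locally uniformly to
\begin{equation}
\label{eqn:action}
\sum_{i,j}\phi_{ij}|S_{ij}|^2-\frac V{2\sigma^2}\tr(SS^*)^2-4|E_3|^2+\mathsf p\Big(E_1,\frac{SS^*}\sigma\Big)+\overline{\mathsf p\Big(E_2^*,\frac{S^*S}\sigma\Big)}\,.
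\end{equation}
There is $\delta'>0$ such that $\Re\mathcal S_n\le C-c(|S|^4+|E|^2)$ for $|Z|\le\delta'$ and large $n$.
\end{lemma}
\begin{proof}
Expand both logarithms in power series, giving $S$ weight one and $E$ weight two. There is no linear term, as $a(u),b(u)$ are traceless. Every term contains an even number of off-diagonal blocks of $Z$.

Write the off-diagonal blocks as $Z_{12}=S'+E'$ and $Z_{21}=-(S'-E')^*$, where $S',E'$ are the multiples of $S,E_3$ in \eqref{eqn:Z}. Their quadratic terms are $n$ times
\[
\sum_{i,j}\Big(\alpha_{ij}(S'+E')_{ij}\overline{(S'-E')_{ij}}+\beta_{ij}(S'-E')_{ij}\overline{(S'+E')_{ij}}\Big)-2|S'|^2-2|E'|^2\,,
\]
where $\alpha_{ij}=\tau_n(a(z_i)a(z_j)^*)$ and $\beta_{ij}=\tau_n(b(z_i)b(z_j)^*)$. By \eqref{eqn:coeff} and the hypotheses of Theorem \ref{thm:general}, both are $1+O(n^{-1/2})$, and $\sqrt n(\alpha_{ij}+\beta_{ij}-2)\to\sigma\phi_{ij}$. This gives the first and third terms of \eqref{eqn:action}. It also accounts for all terms of weight less than four, which are $O(|S|^2+|S||E|)$.

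The quadratic terms in $E_1,E_2$ and the cubic terms with one diagonal block give the two terms $\mathsf p$. The quartic terms in $S$ have coefficient $\sigma^{-2}\big(1-\frac12\tau(|a|^4)-\frac12\tau(|b|^4)\big)=-V/(2\sigma^2)$ in the limit. The terms of higher weight are $O\big(|Z|^{1/2}(|S|^4+|E|^2)\big)$.

For the bound, expand $E$ and $H$ in an orthonormal basis of Hermitian matrices, with coefficients $c_\mu\in\C$ and $h_\mu\in\R$. By \eqref{eqn:R},
\[
\tfrac14V\tr H^2-\Re\mathsf p(E,H)=\tfrac14\sum_\mu R(h_\mu,c_\mu)\,.
\]
So by Lemma \ref{lem:R}, the part of weight four has real part at most $-c(|S|^4+|E|^2)$. It absorbs the other terms, up to a constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
For small $Z$, we saw that $\det\mathcal N$ is divisible by $\prod_{j\le k}\det(u_j-T)\overline{\det(u_{k+j}-T)}$. It is a polynomial in $Z$ and $\bar Z$, so this holds for all $Z$. By \eqref{eqn:dual}, $\Xi$ is the integral of the quotient at $u_j=u_{k+j}=z_j$. Lemma \ref{lem:tail} and the maximum principle on $|u_j|\le n^{-1/5}$ show that the region $|Z|\ge\delta'$ contributes $O(e^{-cn})$. Here we used that $\det(1+ZZ^*)^{-4k}$ is integrable.

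On $|Z|\le\delta'$, we use \eqref{eqn:schur}, Lemmas \ref{lem:correction} and \ref{lem:action}, and dominated convergence. We have $dZ=\big(4/(\sigma n^{7/2})\big)^{k^2}dS\,dE$. The integral over $E_3$ is $(\pi/4)^{k^2}$. In the Hermitian basis, the integral over $E_1$ is a product of $k^2$ copies of \eqref{eqn:gauss}, with $c_\mu=ix$ and $u=-ih_\mu$. The integral over $E_2$ is its conjugate. Together they give
\[
\pi^{2k^2}\kappa^{-k^2}\exp\big(-\sigma^{-2}\Re(c_at_a+c_bt_b)\tr(SS^*)^2\big)\,.
\]
By \eqref{eqn:sigma}, the total coefficient of $\tr(SS^*)^2$ is $-1/2$. So the integral over $S$ is $\pi^{k^2}J(\hat T)$. The remaining constants multiply to the $k^2$-th power of
\[
\frac{n^4}{\pi^4}\cdot\frac4{\sigma n^{7/2}}\cdot\frac\pi4\cdot\frac{\pi^2}\kappa\cdot\pi\cdot\frac{\sigma^2\kappa^2}{n|r_n|^2}=\frac{\sigma\kappa}{\sqrt n\,|r_n|^2}\,.
\]
The bounds in the two lemmas give the bound on $J_n$.
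\end{proof}

\section{Computing the Gaussian expectation}
\label{sec:gram}
In this section, we treat the other factor in \eqref{eqn:formula}. As before, $T=r_n\hat T$ and $|T|<\delta$.

\begin{proposition}
\label{prop:gram}
If $\delta$ is small enough, there are $c,C>0$ such that for large $n$
\begin{equation}
\label{eqn:grambound}
n^{-k^2/2}\,\EG\left[\mathbf 1_{\mathrm{good}}\frac{\delta(\Gamma_T)}{W_n(G_v)}e^{c|Y|^2}\right]\le Ce^{-c|\hat T|^2}\,.
\end{equation}
For fixed $\hat T$,
\begin{equation}
\label{eqn:gramlimit}
n^{-k^2/2}\,\EG\left[\mathbf 1_{\mathrm{good}}\frac{\delta(\Gamma_T)}{W_n(G_v)}\right]\longrightarrow(\sigma\kappa)^{-k^2}\gamma_k(\Phi)\,.
\end{equation}
\end{proposition}

The weight $1/W_n$ grows like the reciprocal of a Gaussian. So we need a local limit theorem whose tail bound has nearly the sharp constant.

\subsection{A local limit theorem}
Let $I_\epsilon(y)=\frac12y^t(\Sigma+\epsilon)^{-1}y$. Let $\mathsf m_{n,T,x}$ be the measure $\EG[\delta(LY-x);\,Y\in\cdot\,]$.

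\begin{lemma}
\label{lem:llt}
If $n\to\infty$, $T\to0$ and $x$ converges, then $\mathsf m_{n,T,x}$ converges weakly to the corresponding measure for the Gaussian vector with covariance $\Sigma$.

Given $\epsilon>0$, for small $\delta$ and large $n$, a unit cube centered at $y$ with $|y|\le2\delta\sqrt n$ has $\mathsf m_{n,T,x}$-mass at most $Ce^{C|y|-I_\epsilon(y)}$, uniformly in $x$ and $|T|<\delta$.
\end{lemma}
\begin{proof}
We have $\theta\cdot Y=n^{-1/2}(g^*H_\theta g-\tr H_\theta)$, where $g$ is a standard Gaussian vector in $\C^{2nk}$ and $\norm{H_\theta}\le C|\theta|$. For real $\theta$ with $|\theta|\le c\sqrt n$, the formula for a Gaussian integral gives
\begin{equation}
\label{eqn:mgf}
\log\EG e^{\theta\cdot Y}=\tfrac12\theta^t\Sigma_{n,T}\theta+O(|\theta|^3/\sqrt n)\,.
\end{equation}
Under the measure tilted by $e^{\theta\cdot Y}$, the vector $g$ is Gaussian with a covariance $\mathsf C$ between $1/2$ and $2$. The characteristic function of $LY$ at $u$ then has modulus $\prod_j(1+h_j^2/n)^{-1/2}$, where $h_j$ are the eigenvalues of $\mathsf C^{1/2}H_{L^tu}\mathsf C^{1/2}$. We have $|h_j|\le C|u|$, and $\sum h_j^2\ge cn|u|^2$ by Lemma \ref{lem:submersion}. So at least $cn$ of the $|h_j|$ exceed $c|u|$, and the modulus is at most $(1+c|u|^2/n)^{-cn}$.

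By Fourier inversion, the tilted density of $LY$ is bounded. Take $\theta=(\Sigma+\epsilon)^{-1}y$. For small $\delta$, \eqref{eqn:mgf} is at most $\frac12\theta^t(\Sigma+\epsilon)\theta$, and the exponential Markov inequality gives the second claim.

The Fourier transform of $\mathsf m_{n,T,x}$ at $\theta$ is a constant times $\int e^{-iu\cdot x}\,\EG e^{i(\theta+L^tu)\cdot Y}du$. The same bound on the modulus holds for large $|u|$. The first claim follows from the central limit theorem and dominated convergence.
\end{proof}

\subsection{Domination}
Since all $a_j,b_j$ are traceless, $\sqrt n(\EG G_v-1)=\diag(0,\theta_a)$ and $\sqrt n(\EG G_w-1)=\diag(\theta_b,0)$, where
\[
\theta_a=\sqrt n\Big(\sum_{i,j}\tau_n(a_i^*a_j)T^{*i}T^j-1\Big)
\]
and $\theta_b$ is defined likewise. Let $\Theta=\theta_a+\theta_b$. Let $d=1$ in the regular case and $d=2$ in the critical case. By \eqref{eqn:coeff},
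\[
\Theta=\sigma\Phi+(o(1)+O(|T|))(1+|\hat T|^d)\,,\qquad|\theta_a|\le C|\hat T|^d\,.
\]
Since $\hat T$ is triangular with bounded diagonal, $|\Phi|\ge c|\hat T|^d-C$. In the critical case, this follows by taking the trace. Thus, for small $\delta$ and a constant $C_0$ independent of $\delta$,
\begin{equation}
\label{eqn:theta}
|\Theta|\ge c|\hat T|-C\,,\qquad|\theta_a|\le C_0|\Theta|+C\,.
\end{equation}

In terms of the value $y$ of $Y$, the constraint $\Gamma_T=0$ reads
\begin{equation}
\label{eqn:constraint}
\hat G:=\sqrt n(G_v-1)=y_v+\diag(0,\theta_a)=y_w+\diag(\theta_b,0)=\begin{pmatrix}0&g\\g^*&h\end{pmatrix}.
\end{equation}
On the subspace where $(y_v)_{11}=0$ and $(y_v)_{12}=(y_w)_{12}$, the last three expressions determine $g,h,\theta_a,\theta_b$ as linear functions of $y$. Let $\mathcal C$ be the closed cone in this subspace on which $|\theta_a|\le C_0|\Theta|$. By \eqref{eqn:theta}, the values of $Y$ that satisfy the constraint lie within a bounded distance of $\mathcal C$.

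\begin{lemma}
\label{lem:coercive}
There are $\epsilon,c>0$ such that $I_\epsilon(y)-\frac12\tr\hat G^2\ge c|y|^2$ on $\mathcal C$.
\end{lemma}
\begin{proof}
As $\epsilon\downarrow0$, $I_\epsilon$ increases to the Gaussian rate function $I$. By compactness of the unit sphere of $\mathcal C$, it suffices to show that $I(y)\le\frac12\tr\hat G^2$ forces $y=0$.

Here $I(y)$ is the minimum of $\frac12(\norm\xi^2+\norm\eta^2)$ over Hermitian $\xi\in M_k\otimes C^*(A)$ and $\eta\in M_k\otimes C^*(B)$ that represent $y$. This means that $\xi(\varphi)$ in \eqref{eqn:yv} and in the other components is read as $(\mathrm{id}\otimes\tau)(\xi\varphi)$, and similarly for $\eta$. The norm is the $2$-norm of $\tr\otimes\tau$.

By \eqref{eqn:constraint}, $\xi(a)=\eta(b^*)=g$ and $\eta(1)=h$. So Bessel's inequality gives $\norm\xi^2\ge|g|^2$ and $\norm\eta^2\ge|g|^2+|h|^2$. The right sides add up to $\tr\hat G^2$. Equality forces $\xi=g\otimes a^*$ and $\eta=h\otimes1+g\otimes b$. Since these are Hermitian, $R\big(0,i\,\overline{\langle x,gx\rangle}\big)=0$ for all $x\in\C^k$. Hence $g=0$. Then $\theta_a=h$ and $\theta_b=-h$, so $\Theta=0$. The cone condition gives $h=0$, and so $y=0$.
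\end{proof}

\subsection{Proof of Proposition \ref{prop:gram}}
By Stirling's formula, $n^{-2k^2}W_n(1+\hat G/\sqrt n)\to\gamma_{2k}(\hat G)$ locally uniformly. On good triples, the left side is at least $c\exp\big(-(\frac12+C\delta)\tr\hat G^2\big)$. Also $\delta(\Gamma_T)=n^{5k^2/2}\delta(\sqrt n\,\Gamma_T)$.

Choose $\epsilon$ by Lemma \ref{lem:coercive}, and then choose $\delta$ small. By Lemma \ref{lem:llt}, a unit cube centered at $y$ contributes at most $Ce^{-c|y|^2}$ to the left side of \eqref{eqn:gramlimit}. By \eqref{eqn:theta}, only cubes with $|y|\ge c|\hat T|-C$ contribute. Summing over the cubes proves \eqref{eqn:grambound}, with a smaller $c$.

For fixed $\hat T$, the matrices $\theta_a,\theta_b$ converge and $\Theta\to\sigma\Phi$. By \eqref{eqn:grambound} and Lemma \ref{lem:llt}, the limit in \eqref{eqn:gramlimit} is the corresponding expectation for $\xi,\eta$. We have
\[
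\gamma_{2k}(\hat G)=\gamma_k(0)\,\gamma_k(h)\,\pi^{-k^2}e^{-|g|^2}\,.
\]
The variables $\xi(1)$ and $\eta(1)$ have density $\gamma_k$, and they are independent of the values of $\xi,\eta$ on traceless elements. Integrating them out cancels $\gamma_k(0)\gamma_k(h)$. So the limit is $\mathcal B(\sigma\Phi)$, where
\[
\mathcal B(\Theta)=\pi^{k^2}\,\E\Big[\delta\big(\xi(a)-\eta(b^*)\big)\,e^{|\xi(a)|^2}\,\delta\big(\xi(a^*a-1)+\eta(b^*b-1)+\Theta\big)\Big]\,.
\]

We compute the Laplace transform $\int\mathcal B(\Theta)e^{-\tr\Lambda\Theta}d\Theta$. In an orthonormal basis of Hermitian matrices, it is a product of $k^2$ scalar factors, one for each coordinate $u$ of $\Lambda$. By a Gaussian shift, each factor equals
\[
e^{Vu^2/2}\,\pi\int_\C\pi_a(g)\,\pi_b(\bar g)\,e^{|g|^2}d^2g\,.
\]
Here $\pi_a$ is the complex Gaussian law with mean $ut_a$, variance $1$ and pseudo-variance $s_a$, and $\pi_b$ is defined likewise.

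Suppose first that $|s_a|,|s_b|<1$. The complex Hermite polynomials are defined by $\sum H_{ij}(g)x^iy^j/(i!j!)=e^{xg+y\bar g-xy}$. They are orthogonal for $\pi^{-1}e^{-|g|^2}$, with squared norms $i!j!$. The generating function gives $\int H_{ij}\pi_a=\alpha_i\bar\alpha_j$, where $\sum\alpha_ix^i/i!=e^{ut_ax+s_ax^2/2}$. Define $\beta_i$ in the same way from $b$. By Parseval's identity,
\[
\pi\int_\C\pi_a(g)\,\pi_b(\bar g)\,e^{|g|^2}d^2g=\Big|\sum_i\frac{\alpha_i\beta_i}{i!}\Big|^2=\kappa^{-1}e^{u^2\Re(c_at_a+c_bt_b)}\,,
\]
because the sum is the integral \eqref{eqn:gauss}. Both outer expressions are continuous in $(s_a,s_b)$ for $|s_a|,|s_b|\le1$ and $s_as_b\ne1$, where the left one is a convergent Gaussian integral. So the identity holds there as well.

Each factor is therefore $\kappa^{-1}e^{\sigma^2u^2/2}$. Hence $\mathcal B(\Theta)=(\sigma\kappa)^{-k^2}\gamma_k(\Theta/\sigma)$, which proves \eqref{eqn:gramlimit}. \qed

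\section{Proofs of the main theorems}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
There are at most $n^k$ tuples of eigenvalues. So by Proposition \ref{prop:good}, Lemma \ref{lem:simple} and Proposition \ref{prop:formula}, the left side of \eqref{eqn:local} is
\[
\int\varphi(\zeta)\,|r_n|^{2k}\,\mathcal R_k(r_n\zeta)\,d\zeta+O(n^ke^{-cn})\,.
\]
In \eqref{eqn:formula}, we have $|r_n|^{2k}|\Delta(z)|^2dT=|r_n|^{2k^2}|\Delta(\zeta)|^2d\hat T$. Now insert Propositions \ref{prop:det} and \ref{prop:gram}. The powers of $r_n$, $n$, $\sigma$ and $\kappa$ all cancel. The bound \eqref{eqn:grambound} absorbs the polynomial bound on $J_n$, uniformly for $\zeta$ in the support of $\varphi$. By dominated convergence, $|r_n|^{2k}\mathcal R_k(r_n\zeta)$ converges boundedly to \eqref{eqn:limit}. This proves (2).

For (1), we evaluate \eqref{eqn:limit} with the data \eqref{eqn:regdata}. Now $J$ depends only on $\zeta$, and
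\[
\int\gamma_k(\hat T+\hat T^*)\,d\hat T=(2\pi)^{-k/2}e^{-2\sum_j(\Re\zeta_j)^2}\,.
\]
Also $\sum\phi_{ij}|S_{ij}|^2=\tr(\diag(\zeta)SS^*)+\tr(\diag(\bar\zeta)S^*S)$. In terms of the squared singular values $x$ of $S$, the measure $\pi^{-k^2}dS$ is $\Delta(x)^2dx/(k!\prod_{j<k}j!^2)$ times two Haar measures. We apply the Harish-Chandra--Itzykson--Zuber formula to both unitary integrals, and then Andr\'eief's identity. This gives
\[
|\Delta(\zeta)|^2J=\det\Big[\int_0^\infty e^{(\zeta_i+\bar\zeta_j)x-x^2/2}\,dx\Big]_{i,j=1}^k\,.
\]
Since $\int_0^\infty e^{ux-x^2/2}dx=\sqrt{\pi/2}\,e^{u^2/2}\operatorname{erfc}(-u/\sqrt2)$, we obtain \eqref{eqn:gin}, after conjugating the kernel by the phases $e^{i\Im(\zeta_j^2)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atomic}]
By Proposition \ref{prop:boundary}, $z_0$ is an edge point with $\lambda>0$, and only finitely many such points are critical. The matrices $P_n$ and $iQ_n$ converge strongly to $p$ and $iq$. The balancing equations and the level depend analytically on the masses of the atoms, and these masses are within $o(n^{-1/2})$ of their limits. Hence $f_n(z_0)=1+o(n^{-1/2})$ and $\partial f_n(z_0)=\partial f(z_0)+o(n^{-1/2})$. So Theorem \ref{thm:general} applies with $z_n=z_0$ and $s=0$.
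\end{proof}

\end{document}
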